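# ON BAYES ESTIMATES OF UNIDENTIFIABLE PARAMETERS

Claude

*Autonomous unpublished manuscript*

In a finite model with hidden variables, let the conditional probabilities depend on a real covariate, and give their logits independent stationary Gaussian priors with continuous, nonconstant paths. With prior probability one, the law of the observables then determines all these probabilities, up to relabeling. The only covariances excluded are those that are analytic in a finite strip and grow very slowly at its edge. If the model has full rank and the prior has full support, then at a topologically generic truth the posterior concentrates infinitely often near every point of the identified set.

**1. Introduction.** Suppose $(T_i,Y_i)$ are independent pairs, with $T_i$ uniform on $[0,1]$ and

$$P\{Y_i=y\mid T_i=t\}=h_y(w(t)),\qquad y=0,\dots,q. \tag{1.1}$$

The unknown is a continuous function $w:[0,1]\to\mathbb R^d$. The map $h$ is known, its values are strictly positive probability vectors, and it depends on each of its $d$ arguments. Except in Theorems 3 and 4,

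$$h_y(x)=H_y(\sigma(x_1),\dots,\sigma(x_d)), \tag{1.2}$$

where $H_y$ is a polynomial and $\sigma$ is the logistic or the normal distribution function. Any Bayesian network of binary variables, some of them hidden, leads to (1.2). Ordinarily $d>q$, so $w$ is not identifiable.

A *relabeling* is a map $\kappa$ that permutes the coordinates of $\mathbb R^d$, possibly changes their signs, and satisfies $h\circ\kappa=h$. The parameter to be estimated is

$$\theta(w)=\int_0^1\psi(w(t))\,dt,$$

where $\psi$ is continuous and invariant under relabelings.

Unmeasured confounding is the leading example. A binary treatment and a binary response are observed, and a binary confounder is hidden. There are $d=7$ conditional probabilities, while $q=3$. The average causal effect $\theta$ is determined only within an interval of length 1, and this interval always contains 0; see Manski (1990) and Section 6.

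A standard prior takes $w$ to be the random function $W$, where

$$W_j(t)=m_j+a_jV_j(b_jt). \tag{1.3}$$

The $V_j$ are independent stationary Gaussian processes with mean 0 and continuous, nonconstant paths. Their covariances may differ. The hyperparameters $m_j\in\mathbb R$, $a_j>0$, $b_j>0$ are independent of the $V$'s, and have any joint law. Let $\mu_j$ be the spectral measure of $V_j$, and put

$$v_j(y)=\int\cosh^2(\omega y)\,\mu_j(d\omega),\qquad \rho_j=\sup\{y\ge 0:v_j(y)<\infty\}.$$

The covariance is analytic at 0 exactly when $\rho_j>0$. In that case the paths extend holomorphically to $|\operatorname{Im}z|<\rho_j$, and $v_j(y)$ is the variance of $\operatorname{Re}V_j(t+iy)$. Two types of index will be considered.

**(N)** $\rho_j=0$, and $b_j=1$.

**(A)** Either $\rho_j=\infty$, or $0<\rho_j<\infty$ and $v_j(y)/\log^2(\rho_j-y)$ is unbounded as $y\uparrow\rho_j$.

Type (N) includes the Matérn and the compactly supported covariances, as well as processes whose paths are $C^\infty$ without being analytic. Type (A) includes the squared exponential and rational quadratic covariances.

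THEOREM 1. *In the model* (1.1)–(1.2) *with the prior* (1.3), *suppose each index is of type* (N) *or* (A). *If $\sigma$ is normal, suppose each is of type* (N). *Let $\psi$ be continuous and invariant under relabelings. Then there is a Borel map $\phi$ with*

$$\phi(h\circ W)=\psi\circ W\quad\text{on }[0,1],\text{ almost surely.}$$

*Consequently, the posterior for $\theta$ is consistent at prior-almost every $w$.*

So a Bayesian with this prior is sure that observational data will reveal the exact causal effect, despite the confounder. Even one binary regression function reveals a hidden network of any size. Invariance of $\psi$ cannot be dropped, since the prior may itself be invariant under relabelings.

The next result gives the frequentist cost of this confidence. Let $\pi_n$ be the posterior after $n$ observations, and write $C^k$ for $C^k([0,1],\mathbb R^d)$, where $0\le k\le\infty$. The identified set is

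$$\Theta(w)=\{\theta(\tilde w):\tilde w\in C^k,\ h\circ\tilde w=h\circ w\}.$$

THEOREM 2. *Keep the conditions of Theorem* 1. *Suppose the derivative of $h$ has rank $q$ everywhere. Suppose the prior is carried by $C^k$ and has full support there. Then for all $w$ outside a meager subset of $C^k$, almost surely under $w$,*

$$\limsup_{n\to\infty}\pi_n\{|\theta-\gamma|<\eta\}=1\quad\text{for every }\gamma\in\Theta(w)\text{ and }\eta>0.$$

In the example, the posterior becomes nearly certain that the treatment helps, later that it harms, and so on forever. For squared exponential or rational quadratic covariances one may take $k=\infty$, so this happens at a generic smooth truth. The theorem makes no assertion about any particular $w$.

The prototype is in Diaconis and Freedman (1986). They considered data $\theta+\varepsilon_i$, with a Cauchy-based Dirichlet prior on the law of the errors. They showed that the prior identifies the unidentifiable $\theta$, and that the posterior can oscillate between two false values. Their results are often attributed to the discreteness of the Dirichlet. When symmetry identifies $\theta$, suitable priors on densities do give consistency and efficiency, under conditions on the true density; see Ghosal, Ghosh and Ramamoorthi (1999) and Chae, Kim and Kleijn (2019). Theorems 1 and 2 show that without identifiability both phenomena persist, in dominated models and with priors in everyday use.

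The usual theory of unidentified parameters gives a different picture. The posterior tends to the conditional prior given the law of the data, and this is spread over the identified set; see Poirier (1998), Gustafson (2005), and Moon and Schorfheide (2012). For nonparametric instances, see Eggen, van der Pas and van der Vaart (2023) and Dimitriou et al. (2026). By Theorem 1, the conditional prior of $\theta$ is here a point mass. Florens and Simoni (2021) give Gaussian examples in which a hyperparameter is identified almost surely. Linero (2021) shows that independent priors can be dogmatic about selection bias before any data are seen.

The part of the argument dealing with type (N) applies to any analytic model.

THEOREM 3. *Let $h$ be any real analytic map from $\mathbb R^d$ to a Euclidean space. Let $\mathcal H$ be the smallest vector space that contains the components of $h$ and is closed under $(f,g)\mapsto\nabla f\cdot\nabla g$. Let the $W_j=V_j$ be identically distributed and of type* (N). *Then for each $f\in\mathcal H$, $f\circ W$ is almost surely a Borel function of $h\circ W$. If the gradients of $\mathcal H$ span $\mathbb R^d$ at some point, the same holds for every continuous $f$ invariant under the rigid motions that preserve $h$.*

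Some restriction on the covariance is needed here, even for priors with full support. For $h(x)=x_1x_2$, the space $\mathcal H$ contains $x_1^2+x_2^2$ and the spanning condition holds.

THEOREM 4. *Let $V_1,V_2$ be independent, with mean* 0 *and covariance $1/\cosh(s-t)$. Then $V_1(0)^2+V_2(0)^2$ is not almost surely a Borel function of the path $V_1V_2$.*

I do not know whether Theorem 1 holds for the analytic covariances outside type (A), or for the normal link with analytic covariances.

The closest earlier work is on filtering without observation noise. There, quadratic variations of $h(X_t)$ supply further observations of a diffusion $X$; see Crisan, Kouritzin and Xiong (2009). Crisan and Clark (2024) use this to recover $X$ when $h$ has no symmetry, and the Brownian case of Theorem 3 belongs to that line of work. Most of the processes considered here have no nontrivial quadratic variation, and many are infinitely differentiable.

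Section 2 constructs a substitute for quadratic variation, valid for every nonanalytic covariance. Section 3 shows that iterating it determines $h$ along a line through $W(t)$, and that coordinates of $W(t)$ can be read from this restriction. For analytic paths, Section 4 supplies such lines by function theory instead. Section 5 proves Theorems 1 and 3, recovering the coordinates in order of increasing smoothness. Theorems 2 and 4 are proved in Sections 6 and 7.

**2. A chain rule.** Paths will be defined on the whole line. For $R\subset\{1,\dots,d\}$, write $x_R=(x_j:j\in R)$. An *analytic* function is a real analytic function on all of $\mathbb R^R$. Constants $C$ may change from line to line.

In this section, fix a nonempty set $N$ of indices of type (N), and let $\mu=\sum_{j\in N}\mu_j$. Let $R$ consist of $N$ and any indices of type (A), and write $W$ for $W_R$. Fix $t$. Condition on the hyperparameters and on the coordinates of type (A), so the latter are fixed analytic functions.

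LEMMA 2.1. *There are operators $L_1,L_2,\dots$, depending only on $\mu$, with the following properties.*

(a) *Either the $L_l$ are multiples of finite differences of a fixed order, with steps tending to* 0, *or $W$ has $C^\infty$ paths and the $L_l$ are multiples of derivatives.*

(b) *If $L_le^{i\omega t}=e_l(\omega)e^{i\omega t}$, then $\int|e_l|^2d\mu=1$, and $e_l\to0$ pointwise.*

(c) *Almost surely, $L_lW_j(t)\to0$ for $j\notin N$, and for all analytic $f$ at once,*

$$L_l(f\circ W)(t)-\nabla f(W(t))\cdot L_lW(t)\to0. \tag{2.1}$$

PROOF. Put $\varepsilon=2^{-l}$.

*Case* 1: *some moment of $\mu$ is infinite.* Let $k\ge1$ be the least integer with $\int\omega^{2k}d\mu=\infty$. Let $\Delta$ be the forward difference with step $\delta$, and let $s^2=\int|e^{i\omega\delta}-1|^{2k}d\mu$. As $\delta\to0$, we have $s\to0$, while $s/\delta^k\to\infty$ by Fatou's lemma. Choose $\delta$ so that $\delta$, $s$ and $\delta^k/s$ are at most $\varepsilon$. Put $L_l=\Delta^k/s$. Then (a), (b) and the first part of (c) hold.

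The vectors $\Delta^iW(t)/\delta^i$ for $i<k$, and $\Delta^kW(t)/s$, have bounded second moments. By Borel–Cantelli they are almost surely $O(l)$. Let $P$ be the polynomial of degree less than $k$ that agrees with $W$ at $t,\dots,t+(k-1)\delta$. By Newton's formula, on $[t,t+k\delta]$ the derivatives of $P$ are $O(l)$, and $P=W(t)+O(l\delta)$. Also, $W(t+k\delta)-P(t+k\delta)=\Delta^kW(t)$. Hence

$$\begin{aligned}\Delta^k(f\circ W)(t)&=\Delta^k(f\circ P)(t)+f(W(t+k\delta))-f(P(t+k\delta))\\&=O(l^k\delta^k)+\nabla f(W(t))\cdot\Delta^kW(t)+O(l^2s(\delta+s)).\end{aligned}$$

Division by $s$ gives (2.1).

*Case* 2: *all moments are finite.* Now the paths are $C^\infty$. Let $s_k^2=(k!)^{-2}\int\omega^{2k}d\mu$. Since $\mu$ has no exponential moment, $s_k^{1/k}$ is unbounded. Let $n=n_l$ be the first $k\ge1$ for which $(k^4s_k/\varepsilon)^{1/k}\ge\varepsilon^{-2}$, and let $B$ be the value of the left side there. Then $n_l\to\infty$, and

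$$s_k\le\varepsilon B^kk^{-4}\quad\text{for }1\le k\le n,\text{ with equality at }k=n. \tag{2.2}$$

Put $L_l=(n!\,s_n)^{-1}d^n/dt^n$. Property (b) holds because $\mu$ has unbounded support.

Let $\beta_k=B^{-k}|W^{(k)}(t)|/k!$ for $1\le k\le n$. A coordinate of type (A) contributes at most $(C\varepsilon^2)^k$ to $\beta_k$, and this is $O(\varepsilon^2k^{-4})$ uniformly in $k$. With (2.2), this proves the first part of (c), and gives $E\beta_k\le C\varepsilon k^{-4}$ for large $l$.

The $r$th Taylor term of $f$ at $W(t)$ is an $r$-linear form of norm at most $C_f^r$. Compose the Taylor series of $f$ and $W$. The term $r=1$ is the one subtracted in (2.1). So, once $l\ge C_f$, the left side of (2.1) is bounded in absolute value by

$$Q_l=\frac{n^4}{\varepsilon}\sum_{r\ge2}l^r\sum_{k_1+\dots+k_r=n}\beta_{k_1}\cdots\beta_{k_r}.$$

Let $A_l$ be the event that $\beta_k\le\sqrt\varepsilon\,k^{-2}$ for all $k\le n$. By Markov's inequality its complement has probability $O(\sqrt\varepsilon)$. In each product above, some index is at least $n/r$. Keep that factor, and bound the others on $A_l$. This gives

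$$E\{Q_l1_{A_l}\}\le C\sum_{r\ge2}r^5l^r(2\sqrt\varepsilon)^{r-1}=O(l^2\sqrt\varepsilon).$$

Both bounds are summable in $l$, so $Q_l\to0$ almost surely. □

REMARK. That the linear term dominates when a divergent series is substituted into an analytic function goes back to Bender (1975). The choice of $n_l$ removes any need for regular growth of the coefficients.

For $\lambda\in[0,\infty)^R$, write

$$\Gamma_\lambda(f,g)=\sum_j\lambda_j\,\partial_jf\,\partial_jg,\qquad \nabla_\lambda g=(\lambda_j\partial_jg:j\in R).$$

LEMMA 2.2. *There are a subsequence of the $L_l$ and numbers $c_j\ge0$, depending only on $(\mu_j:j\in N)$, as follows. The $c_j$ vanish off $N$ and sum to* 1. *Renumber the subsequence, and put $\lambda_j=c_ja_j^2$. Almost surely, for all analytic $f$ at once,*

$$\lim_{r\to\infty}\frac1{r^2}\sum_{l\le r^2}[L_l(f\circ W)(t)]^2=\Gamma_\lambda(f,f)(W(t)). \tag{2.3}$$

PROOF. For $j\in N$ let $Z_{jl}=L_lV_j(t)$. Then $EZ_{jl}Z_{jl'}=\int e_l\bar e_{l'}\,d\mu_j$. By Lemma 2.1(b), $e_l\to0$ weakly in $L^2(\mu_j)$. Choose the subsequence so that $EZ_{jl}^2$ converges, to $c_j$ say, and $|EZ_{jl}Z_{jl'}|\le2^{-l'}$ for $l<l'$. The $Z$'s are Gaussian, and independent for different $j$. So the average of $Z_{il}Z_{jl}$ over $l\le r^2$ has variance $O(r^{-2})$. It converges almost surely to $c_j$ if $i=j$, and to 0 otherwise. Now use Lemma 2.1(c) and the Cauchy–Schwarz inequality. □

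**3. Restrictions to lines.** Two candidates for the hidden path will be compared. Objects attached to the second carry a tilde.

LEMMA 3.1. *Let $\mathcal A$ be a vector space of pairs $(f,\tilde f)$ of analytic functions. Suppose that with $(f,\tilde f)$ and $(g,\tilde g)$ it contains $(\Gamma_\lambda(f,g),\Gamma_{\tilde\lambda}(\tilde f,\tilde g))$. Suppose $f(x)=\tilde f(\tilde x)$ for every pair in $\mathcal A$. Then for any two pairs and all real $\tau$,*

$$f(x+\tau\nabla_\lambda g(x))=\tilde f(\tilde x+\tau\nabla_{\tilde\lambda}\tilde g(\tilde x)). \tag{3.1}$$

PROOF. Near $(0,x)$, solve $\partial_\tau u=-\frac12\Gamma_\lambda(u,u)$ with $u(0,\cdot)=g$, by the method of characteristics. The characteristic from $x$ is $X(\tau)=x+\tau\nabla_\lambda g(x)$, and $X'=\nabla_\lambda u(\tau,X)$. So the $k$th derivative of $f(X(\tau))$ at 0 is the value at $(0,x)$ of

$$[\partial_\tau+\Gamma_\lambda(u,\cdot)]^kf.$$

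Expand this, eliminating each $\partial_\tau u$ by the equation. At $\tau=0$ the result is a linear combination of iterated $\Gamma_\lambda$'s of $f$ and $g$, with universal coefficients. Thus the two sides of (3.1) have the same derivatives at 0. Both are analytic in $\tau$. □

A *$\sigma$-polynomial* is a polynomial in the $\sigma(x_j)$. Let $g$ be one that depends on exactly the coordinates in $R$. Let $g_j$ be its leading coefficient as a polynomial in $\sigma(x_j)$. Let $x,v\in\mathbb R^R$, and $S=\{j:v_j\ne0\}$. Call $(x,v)$ *regular* for $g$, with support $S$, under the following conditions.

* For logistic $\sigma$: the ratios $x_j/v_j$, $j\in S$, are distinct, and $g_j(x+\tau_jv)\ne0$ for $j\in S$, where $\tau_j=(i\pi-x_j)/v_j$.
* For normal $\sigma$: the $|x_j|$, $j\in S$, are distinct, and $g_j(x)\ne0$ for $j\in S$.

LEMMA 3.2. *Let $(x,v)$ be regular for $g$ and $(\tilde x,\tilde v)$ for $\tilde g$, with supports $S$ and $\tilde S$. Suppose $g(x+\tau v)=\tilde g(\tilde x+\tau\tilde v)$ for all real $\tau$. Then $|S|=|\tilde S|$, and $\tilde x_{\tilde S}$ is a signed permutation of $x_S$.*

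PROOF. Let $F(\tau)$ be the common value. Suppose first that $\sigma$ is logistic. The poles of $\sigma(x_j+\tau v_j)$ lie on the line $\operatorname{Re}\tau=-x_j/v_j$, and those nearest the real axis are $\tau_j$ and $\bar\tau_j$. These lines are distinct, and regularity makes $\tau_j$ a pole of $F$. So $F$ determines the lines, and the numbers

$$|x_j|=\pi\,|\operatorname{Re}\tau_j/\operatorname{Im}\tau_j|.$$

Now let $\sigma$ be normal. Since $\sigma(-u)=1-\sigma(u)$, both expressions for $F$ are polynomials in functions $\sigma(\ell_i(\tau))$, where the $\ell_i$ are nonconstant affine forms, distinct up to sign. These functions are algebraically independent, by two classical results. Ostrowski (1946) showed that if primitives of elements of a differential field of meromorphic functions, containing $\mathbb C$, are algebraically dependent over that field, then a nontrivial constant linear combination of them lies in the field. Dependence would therefore give a nontrivial sum $\sum\alpha_ie^{-\ell_i^2/2}$ an elementary primitive. By a theorem of Liouville (see Rosenlicht, 1975), when no two exponents differ by a constant, such a sum has an elementary primitive only if each term has one. No nonzero term does.

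So the same forms occur in the two expressions. By regularity, up to sign, these are the $x_j+\tau v_j$ for $j\in S$, and the $\tilde x_j+\tau\tilde v_j$ for $j\in\tilde S$. □

LEMMA 3.3. (a) *If $\lambda$ has support $S$, then $(x,\nabla_\lambda g(x))$ is regular with support $S$ for almost every $x$.*

(b) *Let $\sigma$ be logistic, and suppose $g_j(x^0)\ne0$ for $j\in S$. Then $(x,v)$ is regular with support $S$ for almost every $(x,v)\in(x^0+\mathbb R^S)\times\mathbb R^S$.*

PROOF. (a) Put $v=\nabla_\lambda g$. A nonzero analytic function vanishes only on a null set. This settles the support, and the normal case. In the logistic case, $v$ is meromorphic on $\mathbb C^R$ with period $2\pi i$ in each variable. So $v_k/v_j$ is not identically $x_k/x_j$ for $k\ne j$, and the ratios are distinct almost everywhere.

Fix $j\in S$. Multiply $g_j$ by powers of the $1+e^{x_k}$, $k\ne j$, to get an entire function $D$ of the coordinates other than $j$. Those coordinates of $x+\tau_jv$ are

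$$z_k(x)=x_k+(i\pi-x_j)v_k(x)/v_j(x).$$

The function $D(z(x))$ is holomorphic off a proper analytic subset of $\mathbb C^R$, and that domain is connected. So it is enough to show that $D\circ z$ is not identically zero.

Take $x^*$ with $x_j^*=i\pi$, the other coordinates real, and $g_j(x^*)\ne0$. Let $n\ge1$ be the degree of $g$ in $\sigma(x_j)$. Near $x^*$, the function $v_j$ has a pole of order exactly $n+1$ along $x_j=i\pi$. The other $v_k$ have poles of order at most $n$. So $z_k(x)\to x_k^*$ as $x\to x^*$, and $D\circ z\ne0$ nearby.

(b) The ratios are distinct almost everywhere. The function $D(x+\tau_jv)$ is real analytic in $(x,v)$ on each of the regions $v_j>0$ and $v_j<0$. It is nonzero when $x=x^0$ and $v_k=0$ for $k\ne j$. □

**4. Sums of exponentials.** For $0<\rho<\infty$, fix a conformal map $\chi$ from the unit disc onto the rectangle $|\operatorname{Re}z|<2$, $|\operatorname{Im}z|<\rho$. For $u$ holomorphic in $|\operatorname{Im}z|<\rho$, let $M(r,u)$ be the mean of $|\operatorname{Re}u\circ\chi|$ on the circle of radius $r$. Call $u$ *$\rho$-small* if

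$$M(r,u)=O\Big(\log\frac1{1-r}\Big)\quad\text{as }r\uparrow1.$$

Call an entire function *$\infty$-small* if it is constant. The $\rho$-small functions form a real vector space. For finite $\rho$, it contains all functions holomorphic in a wider strip.

For $\rho=\infty$, the next lemma is the theorem of Borel (1897). For finite $\rho$, the proof follows the Wronskian argument in Nevanlinna (1929).

LEMMA 4.1. *Suppose a finite sum $\sum\alpha_ie^{u_i}$ vanishes identically, the $u_i$ being holomorphic in $|\operatorname{Im}z|<\rho$. Put $i$ and $j$ in the same class if $u_i-u_j$ is $\rho$-small. Then the sum over each class vanishes.*

PROOF. Let $\rho<\infty$, and transfer everything to the disc. Any linear relation is a sum of relations with minimal support. After division by one of its terms, a minimal relation reads $\sum_{i=1}^n\alpha_ie^{u_i}=1$, with linearly independent terms. It suffices to show that these $u_i$ are small.

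Differentiate $n-1$ times and use Cramer's rule. This gives $\alpha_ie^{u_i}=D_i/D$, where $D$ and $D_i$ are polynomials in the derivatives of the $u$'s of orders $1,\dots,n-1$. Here $D\not\equiv0$, because $D\prod e^{u_i}$ is the Wronskian.

Let $M(r)=2+\sum_iM(r,u_i)$, and $\frac12\le r<r'<1$. By Schwarz's formula, the derivatives are at most $CM(r')/(r'-r)^n$ on the circle of radius $r$. The mean of $\log|D|$ on that circle is bounded below, by Jensen's formula. The mean of $\operatorname{Re}u_i$ does not depend on $r$. Therefore

$$M(r)\le C\log M(r')+C\log\frac1{r'-r}\le\tfrac12M(r')+C\log\frac1{r'-r}.$$

Iterate along $r_k=r+\frac12(1-2^{-k})(1-r)$. Since $M(r_k)$ is bounded in $k$,

$$M(r)\le C\sum_{k\ge0}2^{-k}\log\frac{2^{k+2}}{1-r}\le C\log\frac1{1-r}.\qquad□$$

For $j$ of type (A), call $\rho_j/b_j$ the *width* of $W_j$.

LEMMA 4.2. *Almost surely, for every $\rho\in(0,\infty]$, no nontrivial integer combination of the $W_j$ of width $\rho$ is $\rho$-small.*

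PROOF. Condition on the hyperparameters. Then only countably many combinations $U$ are at issue. Fix one, and an index $j$ occurring in it. If $\rho=\infty$, then $U(t)-U(0)$ has positive variance for some $t$, so $U$ is almost surely nonconstant.

Suppose $\rho<\infty$. Let $I$ be a closed arc of the unit circle that $\chi$ maps into the interior of the top side of the rectangle. By reflection, $\operatorname{Im}\chi(r\zeta)\ge\rho-C(1-r)$ for $\zeta\in I$. For $r$ near 1, the variable $\operatorname{Re}U(\chi(r\zeta))$ is therefore normal, with variance at least $a_j^2v_j(\rho_j-Cb_j(1-r))$. By (A), this bound divided by $\log^2(1-r)$ tends to infinity along some sequence $r\uparrow1$.

Along that sequence, for any constant $K$, the expected length of

$$\{\zeta\in I:|\operatorname{Re}U(\chi(r\zeta))|\le K|\log(1-r)|\}$$

tends to 0. So $M(r,U)/|\log(1-r)|$ tends to infinity in probability along the sequence, and is almost surely unbounded. □

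**5. Identification.** Let $\mathbb K$ be the countable field generated by the coefficients of the $H_y$. There is a set $\Omega_0$ of values of $(m,a,b,V)$, having probability one, on which the following hold for every rational $t$.

(i) Each coordinate of type (A) is holomorphic in the strip of its width, and the conclusion of Lemma 4.2 holds.

(ii) Formula (2.3) holds for every $R$ containing an index of type (N).

(iii) For each such $R$, with its $\lambda$, the pair $(W_R(t),\nabla_\lambda g(W_R(t)))$ is regular with the same support as $\lambda$. Here $g$ is any $\sigma$-polynomial over $\mathbb K$ depending on exactly the coordinates in $R$.

(iv) No nonzero $\sigma$-polynomial over $\mathbb K$ vanishes at $W(t)$.

Properties (iii) and (iv) follow from Lemma 3.3(a) and the fact that $W(t)$ has a density given the hyperparameters.

LEMMA 5.1. *Let $w$ and $\tilde w$ be the paths at two points of $\Omega_0$. Let $R$ and $\tilde R$ contain the same indices of type* (N). *Let $G$ and $\tilde G$ be vectors of $\sigma$-polynomials over $\mathbb K$, depending on exactly the coordinates in $R$ and $\tilde R$ respectively. Suppose $G(w_R)=\tilde G(\tilde w_{\tilde R})$ on an open interval $J$. Then on some subinterval, $\tilde w_{\tilde R}$ is a fixed signed permutation of $w_R$.*

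PROOF. Use induction on $|R|+|\tilde R|$. There is nothing to prove if both sets are empty. Otherwise, we will find nonempty sets $S\subset R$ and $\tilde S\subset\tilde R$ with the same indices of type (N), a signed permutation $\kappa:\mathbb R^S\to\mathbb R^{\tilde S}$, and a subinterval $J'$, such that for $t\in J'$ and all $z\in\mathbb R^S$,

$$\tilde w_{\tilde S}(t)=\kappa w_S(t),\qquad G(z,w_{R\setminus S}(t))=\tilde G(\kappa z,\tilde w_{\tilde R\setminus\tilde S}(t)). \tag{5.1}$$

This suffices. Since $\sigma(-u)=1-\sigma(u)$, both sides of the second equation are polynomials in the $\sigma(z_j)$. Their coefficients form two vectors of $\sigma$-polynomials over $\mathbb K$, depending on exactly the coordinates in $R\setminus S$ and $\tilde R\setminus\tilde S$. Equate them and apply the induction hypothesis.

Choose a rational vector $p$ so that $g=p\cdot G$ and $\tilde g=p\cdot\tilde G$ still depend on all their coordinates. Only finitely many proper subspaces have to be avoided.

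*Case* 1: *there are indices of type* (N). The same operators $L_l$ serve for $R$ and $\tilde R$. The weights $\lambda$ and $\tilde\lambda$ have the same nonempty support $S=\tilde S$. For an open interval $J'$, let $\mathcal A(J')$ consist of the analytic pairs with $f\circ w_R=\tilde f\circ\tilde w_{\tilde R}$ on $J'$. By (ii) and Lemma 2.1(a), such a pair satisfies

$$\Gamma_\lambda(f,f)(w_R(t))=\Gamma_{\tilde\lambda}(\tilde f,\tilde f)(\tilde w_{\tilde R}(t))$$

for rational $t\in J'$, and so for all $t\in J'$. By polarization, $\mathcal A(J')$ has the closure property of Lemma 3.1.

Apply that lemma to $\mathcal A(J)$, with both pairs equal to $(g,\tilde g)$. By (iii) and Lemma 3.2, $\tilde w_S(t)$ is a signed permutation of $w_S(t)$ at each rational $t\in J$. The finitely many closed sets $\{t:\tilde w_S(t)=\kappa w_S(t)\}$ therefore cover $J$. One of them contains an open interval $J'\subset J$.

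Write $(\kappa x)_j=\epsilon_jx_{\nu(j)}$. Then $(\epsilon_jx_{\nu(j)},x_j)\in\mathcal A(J')$ for $j\in S$. Taking $\Gamma$ of this pair with itself gives $\lambda_{\nu(j)}=\tilde\lambda_j>0$. Taking $\Gamma$ with any $(f,\tilde f)\in\mathcal A(J')$ then gives

$$(\epsilon_j\partial_{\nu(j)}f,\ \partial_j\tilde f)\in\mathcal A(J').$$

Iterate, starting from the entries of $G$ and $\tilde G$. The two sides of the second equation in (5.1) have the same derivatives of all orders at $z=w_S(t)$. So they agree for all $z$.

*Case* 2: *all indices are of type* (A). Then $\sigma$ is logistic. Let $\rho$ be the least width among the coordinates of $u=(w_R,\tilde w_{\tilde R})$. Let $S$ and $\tilde S$ index the coordinates of that width; at least one of these sets is nonempty. Put

$$\Lambda=\{k\in\mathbb Z^R\times\mathbb Z^{\tilde R}:k\cdot u\text{ is }\rho\text{-small}\},$$

and let $E$ be the real subspace orthogonal to $\Lambda$. Wider coordinates are small, so $E\subset\mathbb R^S\times\mathbb R^{\tilde S}$.

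The space $E$ projects onto $\mathbb R^S$. If it did not, the span of $\Lambda$ would meet $\mathbb R^S\times\{0\}$ nontrivially. Both subspaces are rational, so $\Lambda$ would contain a nonzero element of $\mathbb Z^S\times\{0\}$, contrary to (i). Likewise, $E$ projects onto $\mathbb R^{\tilde S}$.

After clearing denominators, each entry of $G(x)-\tilde G(\tilde x)$ is a finite sum $\sum\alpha_ke^{k\cdot(x,\tilde x)}$ over integer vectors $k$. This sum vanishes along $u$ on $J$, and hence on the strip of width $\rho$. By Lemma 4.1, so does its part over each coset of $\Lambda$. Translating the argument by an element of $E$ multiplies all terms in a coset by the same factor. Therefore

$$G(x)=\tilde G(\tilde x)\quad\text{for }(x,\tilde x)\in u(t)+E,\ t\in J. \tag{5.2}$$

Fix a rational $t\in J$. By (iv) and Lemma 3.3(b), for almost all $(x,\tilde x)\in u(t)+E$ and $(v,\tilde v)\in E$, the pairs $(x,v)$ and $(\tilde x,\tilde v)$ are regular for $g$ and $\tilde g$, with supports $S$ and $\tilde S$. By (5.2) and Lemma 3.2, $|S|=|\tilde S|$, and almost all of $u(t)+E$ lies in the finite union of the subspaces $\{\tilde x_{\tilde S}=\kappa x_S\}$. So $u(t)+E$ lies in one of them. Then $E$ is the graph of $\kappa$, and $\kappa$ does not depend on $t$. By continuity and (5.2), statement (5.1) holds on $J$. □

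PROOF OF THEOREM 1. Let $w$ and $\tilde w$ come from $\Omega_0$, with $h\circ w=h\circ\tilde w$ on $[0,1]$. By Lemma 5.1, every open subinterval of $[0,1]$ contains a smaller one on which $\tilde w=\kappa w$, for some signed permutation $\kappa$. At a rational point of that interval, $h\circ\kappa-h$ vanishes at $w(t)$. By (iv), $\kappa$ is a relabeling. Thus $\psi\circ w=\psi\circ\tilde w$ on a dense subset of $[0,1]$, and so throughout.

By inner regularity, $\Omega_0$ may be taken to be a countable union of compact sets. The maps $h\circ W$ and $\psi\circ W$ are continuous, and on $\Omega_0$ the second is constant on the fibers of the first. The induced map $\phi$ is continuous on the image of each compact set. Extended by a constant, it is Borel.

Finally, $h\circ W$ is almost surely a measurable function of the infinite sample, by the law of large numbers. Hence so is $\theta(W)$. Consistency follows by martingale convergence, as in Doob (1949). □

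REMARK. The conclusion passes to any prior that is absolutely continuous with respect to one of those considered. For instance, a Matérn coordinate of smoothness $\nu$ may have a random scale $b_j$. Indeed, $aV(bt)$ and $ab^\nu V(t)$ have equivalent laws on $[0,1]$; see Zhang (2004).

PROOF OF THEOREM 3. Take $R=N=\{1,\dots,d\}$, so every $\lambda_j$ is $1/d$. Let $w$ and $\tilde w$ satisfy (2.3) at rational points, with $h\circ w=h\circ\tilde w$. As in Case 1 above, the analytic $f$ with $f\circ w=f\circ\tilde w$ form a vector space closed under $\nabla f\cdot\nabla g$. This space contains $\mathcal H$.

If the gradients of $\mathcal H$ span at one point, they span almost everywhere. So we may suppose they span at $x=w(t)$, for each rational $t$. Put $\tilde x=\tilde w(t)$. The gradients have the same inner products at $x$ and $\tilde x$. Thus there is an orthogonal map $O$ with $O\nabla g(x)=\nabla g(\tilde x)$ for all $g\in\mathcal H$. By Lemma 3.1, $h(x+v)=h(\tilde x+Ov)$ for all $v$. So a rigid motion preserving $h$ carries $x$ to $\tilde x$. Continuity and measurability are handled as in Theorem 1. □

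**6. Oscillation.** The argument uses category in the manner of Freedman (1965). Write $h_*w=h\circ w$.

LEMMA 6.1. *If the derivative of $h$ has rank $q$ everywhere, then $h_*$ is a continuous open map from $C^k$ to the $C^k$ paths in the open simplex.*

PROOF. Solve $h(x+Dh(x)^{\mathsf T}\xi)=p$ for small $\xi$ tangent to the simplex. By the implicit function theorem, this gives a smooth map $s(x,p)$, defined near the graph of $h$, with $h(s(x,p))=p$ and $s(x,h(x))=x$. Then $p(\cdot)\mapsto s(w(\cdot),p(\cdot))$ is a continuous local right inverse of $h_*$, taking $h_*w$ to $w$. □

PROOF OF THEOREM 2. Let $I$ be an open interval with rational endpoints, and $r$ a positive integer. Let $A_{I,r}$ be the event that $\pi_n\{\theta\in I\}>1-1/r$ for some $n\ge r$. Put

$$U_I=\{w:\Theta(w)\cap I\ne\emptyset\},\qquad O_{I,r}=\{w:P_w(A_{I,r})>1-1/r\}.$$

The law of a finite sample is continuous in $w$ for the variation norm, and $A_{I,r}$ is an increasing union of events depending on finite samples. So $O_{I,r}$ is open.

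Let $B$ be an open set meeting $U_I$. By Lemma 6.1, the set $\theta^{-1}(I)\cap h_*^{-1}(h_*B)$ is open, and it is nonempty. By Theorem 1 and full support, it contains a path $\tilde w$ at which the posterior for $\theta$ is consistent. Some $w\in B$ gives the data the same law as $\tilde w$, and this $w$ lies in $O_{I,r}$. Hence $U_I\setminus O_{I,r}$ is nowhere dense.

Let $w$ avoid these countably many sets, and let $I$ meet $\Theta(w)$. Then $P_w(A_{I,r})>1-1/r$ for all $r$. The events decrease in $r$, so their intersection has probability one. On it, $\limsup\pi_n\{\theta\in I\}=1$. There are only countably many $I$. □

REMARK 1. The support condition holds if the paths are $C^k$ and each $\mu_j$ has a density. A continuous linear functional that kills $V_j(b_j\cdot)$ almost surely is a distribution supported on $[0,1]$. Its Fourier transform is entire and vanishes on a set of positive measure, so the functional is zero.

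REMARK 2. Here are the details for confounding. Write $U$ for the confounder, $A$ for the treatment and $Z$ for the response. Given the covariate, the parameters are

$$p=P\{U=1\},\qquad e_u=P\{A=1\mid U=u\},\qquad r_{au}=P\{Z=1\mid A=a,U=u\},$$

and $\psi=p(r_{11}-r_{01})+(1-p)(r_{10}-r_{00})$. Varying $e_1$, $r_{11}$ and $r_{01}$ shows that the rank is 3.

A relabeling preserves the polynomial $pe_1+(1-p)e_0$, so it sends $p$ to $p$ or $1-p$. Setting $p=0$ and $p=1$ in the cell probabilities then shows that it is the identity or the interchange of the two values of $U$. Both preserve $\psi$.

Finally, let $e=P\{A=1\}$ and $r_a=P\{Z=1\mid A=a\}$ be the observable functions. Construct $U$ by flipping $A$ with small probability $\varepsilon$. Take $r_{a,1-a}=s_a$ to be any constant in $(0,1)$, and $r_{aa}=(r_a-\varepsilon s_a)/(1-\varepsilon)$. This reproduces the law of the data. As $\varepsilon\to0$,

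$$\theta\to\int_0^1[er_1+(1-e)s_1-(1-e)r_0-es_0]\,dt.$$

These limits fill an open interval of length 1 containing 0.

**7. An analytic counterexample.** Let $f(z)=\sum_{k\ge0}Z_kz^k$ for $|z|<1$, with independent real standard normal coefficients. Its covariance is $1/(1-zz')$. So $f(\tanh t)/\cosh t$ has covariance $1/\cosh(s-t)$. For $-1<u<1$, let $B_u(z)=(z-u)/(1-uz)$. The conditioning identity below is the real version of one used by Peres and Virág (2005).

LEMMA 7.1. *If $U$ is uniform on $(-1,1)$ and independent of $f$, the law of $B_Uf$ is absolutely continuous with respect to that of $f$.*

PROOF. Given $f(u)=0$, the covariance of $f$ is

$$\frac1{1-zz'}-\frac{1-u^2}{(1-uz)(1-uz')}=\frac{B_u(z)B_u(z')}{1-zz'}.$$

So the conditional law is that of $B_uf$. Let $p_u$ be the density of $f(u)$ at 0. For any Borel set $D$ of functions,

$$E\sum_{-1<u<1,\ f(u)=0}1_D(f)=\int_{-1}^1\frac{p_u}{1-u^2}\,E\{|f(u)|1_D(B_uf)\}\,du.$$

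This is the Kac–Rice formula. It follows by fixing $Z_1,Z_2,\dots$ and applying the area formula to the substitution $Z_0=-\sum_{k\ge1}Z_ku^k$. If $D$ is null, the left side vanishes. Since $f(u)\ne0$ almost surely, $P\{B_uf\in D\}=0$ for almost every $u$. □

PROOF OF THEOREM 4. Take independent copies $f_1,f_2$ of $f$ and $U_1,U_2$ of $U$. By Lemma 7.1, the pairs

$$(B_{U_1}f_1,\ B_{U_2}f_2)\qquad\text{and}\qquad(B_{U_2}f_1,\ B_{U_1}f_2)$$

both have laws absolutely continuous with respect to that of $(f_1,f_2)$. They have the same product. If the product determined the sum of squares at 0 almost surely, the two sums would agree. But their difference is

$$(U_1^2-U_2^2)\,(f_1(0)^2-f_2(0)^2),$$

which is almost surely nonzero. □

## REFERENCES

BENDER, E. A. (1975). An asymptotic expansion for the coefficients of some formal power series. *J. London Math. Soc.* (2) **9** 451–458.

BOREL, É. (1897). Sur les zéros des fonctions entières. *Acta Math.* **20** 357–396.

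CHAE, M., KIM, Y. and KLEIJN, B. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statist. Sinica* **29** 1465–1487.

CRISAN, D. and CLARK, M. (2024). The identification of diffusions from imperfect observations. Preprint.

CRISAN, D., KOURITZIN, M. and XIONG, J. (2009). Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.* **14** 1863–1883.

DIACONIS, P. and FREEDMAN, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

DIMITRIOU, E., FONG, E., TARP, J. M., DIAZ-ORDAZ, K. and LEHMANN, B. (2026). Bayesian nonparametric sensitivity analysis for unmeasured confounding in data fusion. arXiv:2611.37514.

DOOB, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, Paris.

EGGEN, B., VAN DER PAS, S. L. and VAN DER VAART, A. W. (2023). Bayesian sensitivity analysis for a missing data model. arXiv:2305.06816.

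FLORENS, J.-P. and SIMONI, A. (2021). Revisiting identification concepts in Bayesian analysis. arXiv:2110.09954.

FREEDMAN, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77** 181–193.

GUSTAFSON, P. (2005). On model expansion, model contraction, identifiability and prior information. *Statist. Sci.* **20** 111–140.

LINERO, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.

MANSKI, C. F. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* **80** 319–323.

MOON, H. R. and SCHORFHEIDE, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* **80** 755–782.

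NEVANLINNA, R. (1929). *Le Théorème de Picard–Borel et la Théorie des Fonctions Méromorphes*. Gauthier-Villars, Paris.

OSTROWSKI, A. (1946). Sur les relations algébriques entre les intégrales indéfinies. *Acta Math.* **78** 315–318.

PERES, Y. and VIRÁG, B. (2005). Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Math.* **194** 1–35.

POIRIER, D. J. (1998). Revising beliefs in nonidentified models. *Econometric Theory* **14** 483–509.

ROSENLICHT, M. (1975). Differential extension fields of exponential type. *Pacific J. Math.* **57** 289–300.

ZHANG, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* **99** 250–261.
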